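# On the Length of Newton Steps near Singular Non-Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Byrd, Marazzi and Nocedal on the line search Newton method for a twice continuously differentiable system $F(x)=0$. The theorem concerns a point $z$ at which $F(z)$ lies outside the range of the Jacobian, and a line search on $\frac12\|F\|^2$ that stops at the first local minimizer or in the first Wolfe interval. Steps taken near $z$ become arbitrarily short if the Hessian of this merit function at $z$ is positive definite on the null space of the Jacobian. Their lengths are bounded away from zero if it is negative definite there. One limiting argument covers both line searches and every rank deficiency, with no matrix decomposition and no estimates. The same idea shortens the proof of the companion theorem for unconstrained minimization, in which the rank deficiency is one.

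## 1 Introduction

A line search forces Newton's method to reduce a merit function at every step, but it does not force the steps to be of useful length. For a system $F(x)=0$ of $n$ equations in $n$ unknowns, the method is

$$d_k=-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

with $\alpha_k>0$ obtained from a search on

$$\phi(x)=\tfrac12\|F(x)\|^2. \tag{1.2}$$

Powell [8] showed by example that the iterates can converge to a point where $F'$ is singular although $\nabla\phi\ne0$. Byrd, Marazzi and Nocedal [2, Theorems 2.2 and 2.3] identified the mechanism that shortens the steps. Suppose that $F(z)$ is outside the range of $F'(z)$, and that the search stops at the first local minimizer or in the first Wolfe interval. Then positive curvature of $\phi$ on the null space of $F'(z)$ makes the steps near $z$ short, and negative curvature keeps them long.

The only proof of this theorem known to us is the one in [2]. It is written for rank $n-1$ and the first local minimizer. The changes needed for the Wolfe conditions are outlined, and the extension to lower rank is stated without details. The proof expands $d_k$ in singular vectors to show that it grows without bound and turns toward the null space. It then shows that the initial slope of the search tends to zero, bounds the curvature uniformly on a neighborhood, and locates the step by Taylor estimates.

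Our proof does not locate the step. We observe that the line search satisfies two inequalities containing no constants: the merit function never rises above its initial value along the step, and its slope is larger at the end than at the beginning. Letting the starting point tend to $z$, each inequality gives one half of the theorem. The only fact needed about Newton's method is that limits of its normalized directions are null vectors of $F'(z)$, and this can be read off from the Newton equation in any rank.

The individual ingredients have earlier sources. The use of normalized Newton directions, and their alignment with the null space, come from [2]. In a study of other stepsize controls, Kratzer [5, Lemma 8] proved under the same range condition that $\|F(x_k)\|/\|d_k\|=O(\|x_k-z\|)$. His argument uses a left null vector and implies the alignment in any rank. Taking limits in a line search condition along normalized directions is a standard device for descent methods (see e.g. [1, Section 1.2]). The auxiliary function $m$ in our proof is the usual one for finding Wolfe steps (see e.g. [7]). Our contribution is the reduction of the theorem to the two inequalities above.

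In section 2 we prove the theorem in its general form, and show by an example that short steps need not lead to convergence to a singular point. In section 3 we apply the same idea to unconstrained minimization.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null space of a matrix $A$.

## 2 Systems of Nonlinear Equations

Let $F:\mathbb R^n\to\mathbb R^n$ be twice continuously differentiable. The derivatives of the merit function (1.2) are

$$\nabla\phi=(F')^TF,\qquad \nabla^2\phi=(F')^TF'+\sum_{i=1}^nF_i\nabla^2F_i. \tag{2.1}$$

We adopt the terminology of [2].

**Definition 2.1** *We call $z$ a* singular non-stationary point *if $\det F'(z)=0$ and $\nabla\phi(z)\neq0$.*

The following family exhibits both cases of the theorem.

**Example 1** For a real parameter $a$, let

$$F(x,y)=(x+ay^2,\ 1-y^2)^T. \tag{2.2}$$

The solutions are $(-a,\pm1)$, and the Jacobian is singular exactly on the line $y=0$. At $z=(1,0)$ we have $F(z)=(1,1)^T$, $F'(z)=\operatorname{diag}(1,0)$ and $\nabla\phi(z)=(1,0)^T$, so $z$ is a singular non-stationary point. For $y\ne0$ the Newton direction is

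$$d=\Big(-(x+a),\ \frac{1-y^2}{2y}\Big)^T, \tag{2.3}$$

which is almost vertical near $z$. On the vertical line through $z$,

$$\phi(1,t)=1+(a-1)t^2+\tfrac12(a^2+1)t^4.$$

One therefore expects a search started near $z$ to stop almost at once if $a>1$, and to travel some distance if $a<1$. $\square$

The theorem concerns a single step, so we drop the iteration index. Let $x$ be a point with $F(x)\ne0$ and $F'(x)$ nonsingular, and put

$$d=-F'(x)^{-1}F(x),\qquad u=d/\|d\|,\qquad h(t)=\phi(x+tu).$$

By (2.1), $h'(0)=-\|F(x)\|^2/\|d\|<0$. A *Newton step from $x$* is a move to $x_+=x+\tau u$, where $\tau=\|x_+-x\|>0$ obeys one of two rules.

**(E)** $\tau$ is the first local minimizer of $h$ in $(0,\infty)$.

**(W)** $\tau$ lies in the first interval (the leftmost connected component) of the set of $t>0$ satisfying the Wolfe conditions

$$h(t)\le h(0)+\eta\,t\,h'(0), \tag{2.4a}$$

$$h'(t)\ge\beta\,h'(0), \tag{2.4b}$$

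where $0<\eta<\beta<1$.

Neither rule depends on the scaling of the direction, so these are the rules imposed in [2] on $\alpha=\tau/\|d\|$.

**Theorem 2.2** (Byrd, Marazzi and Nocedal) *Let $F$ be twice continuously differentiable, let $z$ satisfy*

$$F(z)\notin\mathcal R(F'(z)), \tag{2.5}$$

*and put $S=\sum_{i=1}^nF_i(z)\nabla^2F_i(z)$. Consider Newton steps under rule (E) or rule (W).*

*(i) If $S$ is positive definite on $\mathcal N(F'(z))$, then for every $\varepsilon>0$ there is $\delta>0$ such that every Newton step from a point $x$ with $\|x-z\|\le\delta$ satisfies $\|x_+-x\|\le\varepsilon$.*

*(ii) If $S$ is negative definite on $\mathcal N(F'(z))$, then there are $\delta,T>0$ such that every Newton step from a point $x$ with $\|x-z\|\le\delta$ satisfies $\|x_+-x\|\ge T$.*

**Proof.** *The line search.* We first check that both rules give

$$h(t)\le h(0)\quad\text{for all } t\in[0,\tau], \tag{2.6a}$$

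$$h'(\tau)>h'(0). \tag{2.6b}$$

Inequality (2.6b) holds because $h'(0)<0$, and either $h'(\tau)=0$ or $h'(\tau)\ge\beta h'(0)$.

For (2.6a), take any $t>0$ with $h(t)>h(0)$. We must show that $\tau<t$. Let $m(s)=h(s)-\eta sh'(0)$, with $\eta=0$ under (E). Since $m'(0)<0$ and $m(t)>m(0)$, the minimum of $m$ on $[0,t]$ is attained at an interior point $s$. Under (E), $s$ is a local minimizer of $h$, so $\tau\le s<t$. Under (W), we have $m(s)\le m(0)$ and $h'(s)=\eta h'(0)\ge\beta h'(0)$. Thus $s$ satisfies (2.4) while $t$ does not, and the first interval lies in $(0,t)$.

*The limiting direction.* Consider Newton steps from any sequence of points $x_j\to z$, not necessarily consecutive iterates, with corresponding $d_j,u_j,h_j,\tau_j$. After passing to a subsequence, $u_j$ converges to a unit vector $u$. The Newton equation reads

$$F'(x_j)u_j=-\frac{1}{\|d_j\|}F(x_j).$$

Since $F(z)\ne0$ by (2.5), taking norms shows that $1/\|d_j\|$ has a finite limit $c$. Hence $F'(z)u=-cF(z)$, and (2.5) forces $c=0$. That is,

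$$F'(z)u=0. \tag{2.7}$$

By (2.1), it follows that

$$\nabla\phi(z)^Tu=0,\qquad u^T\nabla^2\phi(z)u=u^TSu. \tag{2.8}$$

*Case (i).* If the conclusion fails, there are $\varepsilon>0$ and steps from points $x_j\to z$ with $\tau_j>\varepsilon$. Take $u$ as above. By (2.6a), $\phi(x_j+tu_j)\le\phi(x_j)$ for each $t\in[0,\varepsilon]$, so in the limit

$$\phi(z+tu)\le\phi(z)\quad\text{for all } t\in[0,\varepsilon].$$

This is impossible, since by (2.8) the function $t\mapsto\phi(z+tu)$ has zero first derivative and positive second derivative at $0$.

*Case (ii).* If the conclusion fails, there are steps from points $x_j\to z$ with $\tau_j\to0$. Take $u$ as above. By (2.6b) and the mean value theorem, there are $\xi_j\in(0,\tau_j)$ with

$$0<h_j''(\xi_j)=u_j^T\nabla^2\phi(x_j+\xi_ju_j)u_j.$$

In the limit, (2.8) gives $u^TSu\ge0$. This is impossible, since $u$ is a unit vector in $\mathcal N(F'(z))$. $\square$

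This establishes Theorem 2.3 of [2] in full, since a constant $T$ that works in (ii) for one $\delta$ also works for every smaller $\delta$. Theorem 2.2 of [2] is the special case of rule (E) and a one-dimensional null space. The hypothesis $\nabla\phi(z)\ne0$ made there is not needed, and the singularity of $F'(z)$ follows from (2.5).

The proof also separates the requirements on the line search. Part (i) holds for every rule that satisfies (2.6a). Part (ii) holds for every rule that satisfies (2.6b), and hence for any local minimizer and any Wolfe step, whether or not it is the first.

It is asked in [2, Section 2] whether the conditions of part (i) always lead to convergence to a singular non-stationary point. Our example shows that they do not.

**Example 1-Revisited** At $z=(1,0)$, condition (2.5) holds, the null space is spanned by $(0,1)^T$, and $S=\operatorname{diag}(0,2a-2)$. Thus part (i) applies when $a>1$ and part (ii) when $a<1$.

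Take $a=2$, so that the steps near $z$ are arbitrarily short. If $0<|y_k|<1$, the second component of (2.3) has the sign of $y_k$, and so $|y_{k+1}|>|y_k|$ for every $\alpha_k>0$. An infinite sequence of Newton iterates has $y_k\ne0$ for all $k$, and therefore cannot satisfy $y_k\to0$. It converges neither to $z$ nor to any other singular point.

One can also exclude an exact landing on the singular line from far away, by replacing $1-y^2$ in (2.2) with $e^{-y^2}$. The new system has no solution, but $F(z)$, $F'(z)$, $S$ and the singular line are unchanged. The second component of $d$ becomes $1/(2y)$, so $|y_k|$ increases at every step. $\square$

## 3 Unconstrained Minimization

We now turn to the minimization of $f:\mathbb R^n\to\mathbb R$. The iteration is (1.1) with $F=\nabla f$, but the search is performed on $f$ itself. With $u_k=d_k/\|d_k\|$ and $\tau_k=\|x_{k+1}-x_k\|$, the Wolfe conditions are

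$$f(x_{k+1})\le f(x_k)+\eta\,\tau_k\nabla f(x_k)^Tu_k, \tag{3.1a}$$

$$\nabla f(x_{k+1})^Tu_k\ge\beta\,\nabla f(x_k)^Tu_k, \tag{3.1b}$$

where again $0<\eta<\beta<1$.

Fletcher [3] raised the question of whether Newton iterates with positive definite Hessians can converge to a non-stationary point. Examples by Mascarenhas [6] and by Jarre and Toint [4] show that they can. Theorem 3.2 of [2] rules this out under a rank condition and a range condition. It follows from (2.7) without an eigenvector expansion.

**Theorem 3.1** (Byrd, Marazzi and Nocedal) *Let $f$ be twice continuously differentiable, and let $\{x_k\}$ be Newton iterates satisfying (3.1), with every $\nabla^2f(x_k)$ positive definite. If $\nabla^2f(z)$ has rank $n-1$ and $\nabla f(z)\notin\mathcal R(\nabla^2f(z))$, then $\inf_k\|x_k-z\|>0$.*

**Proof.** No iterate equals $z$, because $\nabla^2f(z)$ is singular. If the conclusion fails, there is therefore a subsequence along which $x_k\to z$ and $u_k\to u$, with $\|u\|=1$.

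The derivation of (2.7) used only (2.5) and the continuity of $F$ and $F'$. It thus applies to $F=\nabla f$ and gives $\nabla^2f(z)u=0$. By symmetry and the rank condition, the range of $\nabla^2f(z)$ is $u^\perp$, so $\gamma=\nabla f(z)^Tu$ is nonzero. Each $u_k$ is a descent direction, so $\gamma<0$.

The full sequence $f(x_k)$ is decreasing and has a convergent subsequence, whence $f(x_k)-f(x_{k+1})\to0$. Along our subsequence, (3.1a) and $\gamma<0$ now give $\tau_k\to0$, and so $x_{k+1}\to z$. In the limit (3.1b) becomes $\gamma\ge\beta\gamma$, which contradicts $\gamma<0$ and $\beta<1$. $\square$

## 4 Final Remarks

Both theorems come from passing to the limit in the line search conditions along a null direction $u$. For systems of equations, the slope of $\phi$ along $u$ vanishes, so the curvature determines whether the steps are short. In the setting of Theorem 3.1, the slope of $f$ along $u$ is negative, and this alone keeps the iterates away from $z$.

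The limiting argument does not produce values for $\delta$ or $T$, and Theorem 2.2 asserts none. When a bound on the step in terms of the initial slope is wanted, the Taylor estimates of [2] remain useful.
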